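# The Memory Cost of Exact Convergence for Time-Invariant Solution Seeking in Graphical $N$-coalition Noncooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graphical $N$-coalition game with $m$ agents and $|E_I|$ interference edges, the strategy of Ye, Hu, Lewis and Xie integrates $2|E_I|+m$ auxiliary variables and reaches an arbitrarily small neighborhood of the Nash equilibrium. This paper shows that how far this number can be reduced depends on whether the neighborhood is tolerated. We keep their graph assumption. We consider time-invariant, locally Lipschitz strategies with one-hop communication that must work from a ball of initial states under small unknown linear changes of the costs.

On one family of networks, their guarantee needs a single auxiliary variable in total, while exact convergence needs $(m-1)/3$. The ratio never exceeds $m/2$. On a second family, their guarantee needs at most $m$ variables, while their count $\Theta(m\log m)$ is order-optimal for exact convergence. On a third, one variable per agent suffices for their guarantee, while exact $\mathcal C^1$ strategies with an exponentially stable rest state need more than $m^{1/13}$ at some agent. The small strategies need high precision, which is proved unavoidable on the second family.

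## I. INTRODUCTION

In an $N$-coalition noncooperative game [2], the agents of each coalition minimize the sum of their costs, and the coalitions compete. Each agent must therefore learn how its action affects its partners, including those with whom it cannot communicate. Seeking strategies carry this information in auxiliary variables, whose number is a basic measure of their computation cost.

Ye, Hu, Lewis and Xie [1] reduced this number by means of interference graphs, under a graph condition due to Salehisadaghiani and Pavel [3]. Each of their agents integrates one variable for itself and one for each interference neighbor. They proved convergence to an arbitrarily small neighborhood of the equilibrium for strictly monotone games, and noted exact convergence for strongly monotone games. This paper asks how many variables each of the two conclusions requires.

Later work obtained exact linear convergence for strongly monotone multi-cluster games by gradient tracking [4]–[6]. Memory is reduced in [7], [8] by assigning each coordinate to a small connected set of agents. These works give constructions, and do not bound the memory of strategies that mix coordinates. Such mixing is studied for linear control systems in [9].

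The closest separations between approximate and exact convergence concern consensus optimization. A class of memoryless laws reaches any positive accuracy but in general not the optimum [10]. Linear time-invariant algorithms with one copy of the decision vector per agent cannot be exact, whereas two copies suffice [11]. That gap is a factor of two. To our knowledge, no unbounded gap was known.

Several of our tools are borrowed. Storing a sum at a relay is network coding [12]. Weighting signals by powers of a small parameter follows superposition coding [13] and approximate bilinear algorithms [14]. Our first two separating networks are modeled on acyclic index coding [15] and priority encoding [16]. The lower bounds use the exchange argument of message space theory [17], the index of an attracting set [18], and zero-pattern counting [19] in the spirit of [20].

All results concern the time-invariant Lipschitz strategies of Section II, under the graph condition of [1]. The contributions are as follows.

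1. Exact convergence costs at most $m/2$ times as many variables as approximate convergence, and the factor $(m-1)/3$ occurs. Also, $\frac23|E_I|$ variables always suffice, and this constant is sharp.
2. On an explicit family, the count of [1] is within a factor $10+o(1)$ of optimal among exact strategies, although the guarantee proved in [1] needs fewer variables by a factor $\Omega(\log m)$. The trade-off between variables and precision on this family is determined up to a constant in the exponent.
3. For $\mathcal C^1$ strategies with a nondegenerate rest state, exactness can raise the largest per-agent count from one to a power of $m$.

## II. Problem Formulation

The $m$ agents of all coalitions are indexed by one set $\mathcal V$. Agent $j$ has an action $x_j\in\mathbb R$ and a cost $f_j(x)$. The undirected interference graph $\mathcal G_I$ and communication graph $\mathcal G_C$ join only agents of the same coalition. Their edge sets are $E_I,E_C$, and their closed neighborhoods are $\mathcal N_I[j],\mathcal N_C[j]$. We write $\mathcal N_C(j)=\mathcal N_C[j]\setminus\{j\}$.

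The cost $f_j$ does not depend on the actions of coalition partners outside $\mathcal N_I[j]$. Agent $j$ measures the vector $u_j$ with entries $u_{jk}=\partial f_j/\partial x_k$, $k\in\mathcal N_I[j]$. The pseudo-gradient of the coalition costs is
$$\mathcal P(x)=\Sigma u(x),\qquad (\Sigma u)_k=\sum_{j\in\mathcal N_I[k]}u_{jk}.$$
The assumptions of [1] are in force throughout.

**Assumption 1.** The costs are $\mathcal C^2$, and $\mathcal P$ is strictly monotone with a zero $x^*$, the Nash equilibrium.

**Assumption 2.** Within each coalition, $\mathcal G_C$ is connected, is contained in $\mathcal G_I$, and contains a maximal triangle-free spanning subgraph of $\mathcal G_I$.

The edges in $M=E_I\setminus E_C$ are called *missing links*. By maximality, the ends of a missing link have a common neighbor in $\mathcal G_C$.

**Definition 1.** A *strategy* gives agent $j$ auxiliary variables $\xi_j\in\mathbb R^{c_j}$ and a locally Lipschitz law
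$$(\dot x_j,\dot\xi_j)=\Phi_j\big(x,(\xi_l,u_l)_{l\in\mathcal N_C[j]}\big).\tag{1}$$
It may restrict $\xi(0)$ to a linear subspace $\Xi$, provided that $\dot\xi\in\Xi$ for all values of the arguments. Its state is $z=(x,\xi)\in Z=\mathbb R^m\times\Xi$, and its total count is $c=\sum_jc_j$.

An agent may thus read every action and all its neighbors' data, but it cannot forward data instantaneously.

A strategy should not know the equilibrium in advance. We therefore test it on the *tilted* costs $f_j-\sum_{k\in\mathcal N_I[j]}\theta_{jk}x_k$, whose pseudo-gradient is $\mathcal P-\Sigma\theta$. The resulting closed loop is written $\dot z=X(z,\theta)$.

**Definition 2.** Fix a game, $r>0$ and an open ball $\mathcal B\subset Z$. A strategy has *accuracy* $v$ if there is $T>0$ with the following property. Whenever $\|\theta\|_\infty\le r$, every solution starting in $\overline{\mathcal B}$ exists for $t\ge0$, lies in $\mathcal B$ for $t\ge T$, and satisfies
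$$\limsup_{t\to\infty}\|\mathcal P(x(t))-\Sigma\theta\|_\infty\le v.$$
The strategy is *approximate* if it has an accuracy $v<r$ for some game, $r$ and $\mathcal B$. It is *exact* if this holds with $v=0$. The least total counts of such strategies are denoted by $\nu_{\rm ap}$ and $\nu_{\rm ex}$.

An exact strategy is *regular* if the $\Phi_j$ are $\mathcal C^1$ and $X(\cdot,0)$ has a zero in $\mathcal B$ whose Jacobian on $Z$ is nonsingular. An exponentially stable rest state has this property.

**Remark 1.** These requirements are deliberately weak, since they serve the lower bounds. The designer may choose one convenient game and tune the strategy to it. Our constructions will meet the guarantee of [1] on every game.

**Remark 2.** Only integrated variables are counted. The strategy of [1] has the form (1), with $\xi=w$, $c=2|E_I|+m$, and $\Xi$ given by $\sum_jw_{jk}=0$ for all $k$. It is exact and regular. Indeed, for tilts of $f_j=x_j^2/2$, its estimates for coordinate $k$ sum to the tilted pseudo-gradient and obey $\dot g=-(L_k+d_ke_ke_k^T)g$. Here $d_k>0$, $e_k$ is a unit vector, and $L_k$ is the Laplacian of a connected graph.

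## III. Auxiliary variables of seeking strategies on interference graphs

We first give a design template and three lower-bound lemmas. They are then applied to arbitrary networks and to three special families.

### A. Seeking strategy design

All our designs have the form
$$\dot\xi=-\xi+B_\varepsilon u,\qquad \dot x=-\delta(C_\varepsilon\xi+D_\varepsilon u),\qquad \delta=\varepsilon^{2p+1},\tag{2}$$
with unrestricted $\xi(0)$ and an integer $p\ge0$. Put $\Lambda_\varepsilon=C_\varepsilon B_\varepsilon+D_\varepsilon-\Sigma$. We call (2) a *filter design* if it has the form (1) and, as $\varepsilon\to0$,
$$\|B_\varepsilon\|=O(1),\qquad \|C_\varepsilon\|=O(\varepsilon^{-p}),\qquad \|\Lambda_\varepsilon\|=O(\varepsilon).$$
Agent $k$ reads $u_{jk}$ directly for $j\in\mathcal N_C[k]$. A design therefore only has to supply the terms on missing links. Let $\chi=(x-x^*,\ \xi-B_\varepsilon u(x))$.

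**Lemma 1.** Every filter design has the following properties.

(a) For every game and all $\Delta,v>0$, there are $\delta^*>0$ and $\phi\in\mathcal{KL}$ such that $0<\delta<\delta^*$ and $\|\chi(0)\|<\Delta$ imply
$$\|\chi(t)\|\le\phi(\|\chi(0)\|,\delta t)+v.\tag{3}$$
If $\Lambda_\varepsilon=0$ and $\mathcal P$ is strongly monotone, then $\chi(t)\to0$ exponentially for small $\delta$.

(b) Take $f_j=x_j^2/2$, $r=1$ and a sufficiently large fixed ball $\mathcal B$. For small $\varepsilon$, the design has accuracy $O(\|\Lambda_\varepsilon\|+\sigma/\delta)$ when any constant disturbance of size at most $\sigma\le\delta$ is added to $\dot z$. In particular, it is approximate, and it is exact if $\Lambda_\varepsilon=0$.

*Proof:* Given in Section VI-B. □

Estimate (3) is the guarantee of [1, Theorem 1].

### B. Lower bound analysis

**Lemma 2.** In every approximate strategy, $\sum_{l\in\mathcal N_C(j)}c_l$ is at least the number of missing links at $j$.

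*Proof:* Given in Section VI-C. □

Exact strategies obey a second constraint. Consider a list of distinct pairs $(j_1,k_1),\dots,(j_q,k_q)$ with $k_i\in\mathcal N_I[j_i]$. Call it *separating* if for every $i$ there is a set $J_i$, with $i\in J_i\subseteq\{i,\dots,q\}$, such that:

- (S1) $k_l\ne k_i$ for all $l\in J_i\setminus\{i\}$;
- (S2) $\mathcal N_C[j_l]\cap\mathcal N_C[j_{l'}]=\emptyset$ for all $l\in J_i$ and $l'\in\{i,\dots,q\}\setminus J_i$.

If $k_i$ does not recur as a second entry later in the list, then $J_i=\{i,\dots,q\}$ works.

**Lemma 3.** If there is a separating list of length $q$, then $\nu_{\rm ex}\ge q-m$.

*Proof:* Given in Section VI-D. □

**Lemma 4.** Suppose that a regular exact strategy has $c_l\le\bar c$ for all $l$. Then there are subspaces $U_l\subseteq\mathbb R^m$, each of dimension at most $(\bar c+1)(\bar c+2)$, with the following property. For every $j$ and every $k\in\mathcal N_I[j]\setminus\{j\}$, the space $\sum_{l\in\mathcal N_C(j)}U_l$ contains a nonzero linear combination of $e_j$ and $e_k$.

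*Proof:* Given in Section VI-E. □

*Case I (arbitrary networks):* The first result limits the possible gap.

**Theorem 1.** Every network satisfying Assumption 2 has
$$\nu_{\rm ap}\le\nu_{\rm ex}\le\min\{|M|,2|E_C|\}\le\tfrac23|E_I|,\qquad \nu_{\rm ex}\le\tfrac m2\,\nu_{\rm ap}.$$
The bound $\min\{|M|,2|E_C|\}$ is met by a filter design with $\Lambda_\varepsilon=0$. The constant $\frac23$ cannot be reduced, even for $\nu_{\rm ap}$.

*Proof:* Given in Section VI-F. □

*Case II (the largest ratio):* Take one coalition with a hub $h$, sources $s_i$, targets $t_i$ and leaves $\ell_i$, for $1\le i\le n$. Thus $m=3n+1$. In $\mathcal G_C$, join every two agents that are not leaves, except for the pairs $s_it_k$ with $k\ge i$. Join also $\ell_i$ to $t_i$. The missing links are the $n$ pairs $s_it_i$.

Write $a_i=u_{s_it_i}$ and $b_i=u_{t_is_i}$. The hub integrates the single variable
$$\dot\xi=-\xi+\sum_i\varepsilon^{n-i}a_i+\sum_i\varepsilon^ib_i.\tag{4}$$
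Agents $t_k$ and $s_k$ subtract the terms that they can read. In place of $a_k$ and $b_k$, they use
$$\begin{aligned}
\hat a_k&=\varepsilon^{k-n}\Big(\xi-\sum_{i>k}\varepsilon^{n-i}a_i-\sum_i\varepsilon^ib_i\Big),\\
\hat b_k&=\varepsilon^{-k}\Big(\xi-\sum_i\varepsilon^{n-i}a_i-\sum_{i<k}\varepsilon^ib_i\Big).
\end{aligned}\tag{5}$$

**Theorem 2.** This network satisfies Assumption 2, and (4)–(5) is a filter design. Moreover,
$$\nu_{\rm ap}=1,\qquad \nu_{\rm ex}=\frac{m-1}{3}.$$

*Proof:* Given in Section VI-G. □

*Case III (exactness requires the order of [1]):* Fix $d\ge3$. Take one coalition with a hub $h_w$ for every $w\in\{0,1\}^d$, and with a source $s_\alpha$ and a target $t_\alpha$ for every binary word $\alpha$ of length $0\le|\alpha|<d$. In $\mathcal G_C$, join $s_\alpha$ to the hubs whose words begin with $\alpha$, and join $t_\beta$ to those whose words end with $\beta$. The missing links are the pairs $s_\alpha t_\beta$ with $|\alpha|+|\beta|=d-1$. Then
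$$m=3\cdot2^d-2,\qquad |M|=d\,2^{d-1},\qquad |E_I|=5|M|=\Theta(m\log m).$$

**Theorem 3.** This network satisfies Assumption 2 and has a filter design with $2^{d+1}\le m$ variables. However,
$$\Big(1-\frac2d\Big)\frac{|E_I|}{5}\le\nu_{\rm ex}\le\frac{|E_I|}{5}.$$

*Proof:* Given in Section VI-H. □

The saving must be paid for in precision.

**Corollary 1.** On this network, let a strategy have at most $\mu2^{d+1}$ variables, where $\mu\in\{1,\dots,d\}$. Suppose that it has accuracy $v\in(0,r)$ on a ball of radius $\rho$ under every constant disturbance in $Z$ of maximum norm at most $\sigma>0$. Suppose also that $X(\cdot,\theta)$ is $L$-Lipschitz on this ball in the maximum norm, for $\|\theta\|_\infty\le r$. Then
$$1+\frac{2\rho L}{\sigma}\ge\Big(\frac{2r}{3v}\Big)^{d/(10\mu)}.$$
Conversely, for $f_j=x_j^2/2$, $r=1$ and a fixed $\rho$, a filter design within this count achieves $L/\sigma=O(v^{-4d/\mu})$ as $v\to0$.

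*Proof:* Given in Section VI-I. □

*Case IV (the count per agent):* In Theorems 2 and 3, exactness costs only $O(\log m)$ variables per agent on average. The burden on a single agent can be polynomial.

**Theorem 4.** For infinitely many $m$, there is a network satisfying Assumption 2 on which:

(a) a filter design uses at most one auxiliary variable at each agent;

(b) every regular exact strategy uses more than $m^{1/13}$ auxiliary variables at some agent.

*Proof:* Given in Section VI-J. □

**Remark 3.** The networks above have $N=1$, so the gaps already occur in social cost minimization. Adding one-agent coalitions gives games with $N\ge2$ and the same bounds on the counts.

**Remark 4.** The lower bounds do not cover discontinuous laws, clock-driven laws, or oscillators that must be started away from rest. The designs use knowledge of the graphs, and no claim is made that they are fast.

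## IV. Numerical Examples

**Example 1.** In the six-agent coalition simulated in [1], $\mathcal G_C$ is complete bipartite with parts $\{2,3\}$ and $\{1,4,5,6\}$. The missing links are $\{2,3\}$ and $\{1,6\}$, and the strategy of [1] integrates 26 variables. Lemma 2 at agents 1 and 2 forces one variable in each part. Together with Theorem 1, this gives $\nu_{\rm ap}=\nu_{\rm ex}=2$.

**Example 2.** Take Case II with $n=3$, so that $m=10$ and $|E_I|=21$. The strategy of [1] integrates 52 variables, and the best exact strategy integrates 3. Let $f_j=x_j^2/2+\sum_{k\in\mathcal N_I[j]}x_k$, so that $a_i=b_i=1$. With the single variable (4), the limit of $x^*-x$ equals $\varepsilon$ at $t_2$ and $s_2$, equals $\varepsilon+\varepsilon^2$ at $t_3$ and $s_1$, and vanishes elsewhere.

## V. Conclusion

For time-invariant Lipschitz strategies under the graph condition of [1], arbitrarily small error and zero error have different memory costs. The worst ratio between them is of order $m$. For regular exact strategies, the gap is also polynomial per agent. Two questions are left open: the best exponent in Theorem 4, and whether the ratio of total counts can exceed order $\log m$ when $\nu_{\rm ap}\ge m$.

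## VI. Appendix

### A. Preliminaries

Three standard facts are used.

- A continuous map of nonzero Brouwer degree at $0$ covers a neighborhood of $0$.
- A locally Lipschitz map does not increase Hausdorff dimension. Hence it cannot cover an open subset of a space of larger dimension.
- Any $a$ real polynomials of degree at most $b$ in $n$ variables have at most $\binom{ab+n}{n}\le(ab+1)^n$ zero patterns [19]. A zero pattern records which of the polynomials vanish at a point.

**Lemma 5.** Let a strategy have accuracy $v<r$. Let $q$ entries of $\theta$ vary over $Q=[-r,r]^q$, and set the others to zero. Then every $\theta\in Q$ has a rest state in $\mathcal B$.

Suppose further that $\tau:Z\to\mathbb R^q$ is continuous and that $\|\tau(z)-\theta\|_\infty<r$ at every zero of $X$ in $\overline{\mathcal B}\times Q$. Then $(X,\tau)$ covers a neighborhood of $0$ in $Z\times\mathbb R^q$.

*Proof:* Fix $\theta$ and let $\varphi_t$ be the flow. No point of $\partial\mathcal B$ is periodic or at rest, because its trajectory eventually stays in $\mathcal B$. Thus $(\varphi_t(z)-z)/t$, extended by $X$ at $t=0$, is a homotopy on $[0,T]$ without boundary zeros. Since $\varphi_T(\overline{\mathcal B})\subset\mathcal B$, the map $\varphi_T(z)-z$ is linearly homotopic to $z_0-z$, where $z_0$ is the center. So $X(\cdot,\theta)$ has degree $\pm1$, and hence has a zero.

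On $\overline{\mathcal B}\times Q$, consider for $s\in[0,1]$ the homotopies
$$\big(X(z,s\theta),\ \theta\big)\qquad\text{and}\qquad\big(X(z,\theta),\ \theta+s(\tau(z)-\theta)\big).$$
A zero of either has $z\in\mathcal B$ and $\|\theta\|_\infty<r$. Therefore $(X,\tau)$ has the degree of $(X(z,0),\theta)$, which is $\pm1$. □

### B. Proof of Lemma 1

Write $\chi=(\tilde x,\eta)$ and $V=\|\chi\|^2/2$. Then
$$\dot x=-\delta(\mathcal P+\Lambda_\varepsilon u+C_\varepsilon\eta),\qquad \dot\eta=-\eta-B_\varepsilon\frac{\partial u}{\partial x}\dot x.$$
Below, $\gamma$ denotes constants independent of $\varepsilon\le1$. On $\|\chi\|\le\Delta$, the Jacobian $\partial u/\partial x$ is bounded and $\|\mathcal P\|\le\gamma\|\tilde x\|$. Hence
$$\dot V\le-\delta\tilde x^T\mathcal P-\|\eta\|^2+\gamma\delta\big(\|\Lambda_\varepsilon u\|+\varepsilon^{-p}\|\eta\|\big)\|\chi\|.$$
Young's inequality and $\delta\varepsilon^{-2p}=\varepsilon$ give
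$$\dot V\le-\delta\big(W-\gamma\varepsilon\|\chi\|^2-\gamma\|\Lambda_\varepsilon u\|\|\chi\|\big),\qquad W=\tilde x^T\mathcal P+\tfrac12\|\eta\|^2.\tag{6}$$

(a) We may assume $v<\Delta$. The function $W$ is positive definite in $\chi$ and independent of $\varepsilon$. So $W\ge2\psi(V)$ on $\|\chi\|\le\Delta$ for some locally Lipschitz $\psi\in\mathcal K$. Both error terms in (6) are $O(\varepsilon)$ there. For small $\varepsilon$, it follows that $\dot V\le-\delta\psi(V)$ whenever $v\le\|\chi\|\le\Delta$. Comparison with $\dot y=-\psi(y)$ yields (3). If $\Lambda_\varepsilon=0$ and $\mathcal P$ is strongly monotone, then $W$ dominates a positive multiple of $V$, and (6) gives exponential decay.

(b) For the tilted quadratic game, $\tilde x=x-\Sigma\theta$ is the pseudo-gradient, and (6) holds globally. Moreover, $W\ge V$ and $\|u\|+\|z\|\le\gamma(1+\|\chi\|)$. The disturbance adds at most $\gamma\sigma\|\chi\|$ to $\dot V$. For small $\varepsilon$,
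$$\dot V\le-\tfrac\delta4\|\chi\|^2+\gamma(\delta\|\Lambda_\varepsilon\|+\sigma)\|\chi\|.$$
Thus $\|\chi(t)\|\le e^{-\delta t/4}\|\chi(0)\|+4\gamma(\|\Lambda_\varepsilon\|+\sigma/\delta)$. This gives both the accuracy and the required ball. □

### C. Proof of Lemma 2

Tilt only $f_j$, so that $q=|\mathcal N_I[j]|$. Lemma 5 applies with $\tau=(\mathcal P_k(x))_{k\in\mathcal N_I[j]}$. Put $S=\mathcal N_C(j)$ and $O=\mathcal V\setminus\mathcal N_C[j]$, and let subscripts denote projections onto sets of agents.

The pair $(X_O,\tau)$ is a locally Lipschitz function of $(x,\xi_{O\cup S})$ alone. It covers an open subset of $\mathbb R^O\times\Xi_O\times\mathbb R^q$. Hence
$$|O|+\dim\Xi_O+q\le m+\dim\Xi_{O\cup S}\le m+\dim\Xi_O+\sum_{l\in S}c_l.$$
Since $m-|O|=|\mathcal N_C[j]|$, the claim follows. □

### D. Proof of Lemma 3

Let only the entries $\theta_i=\theta_{j_ik_i}$ vary. Take distinct $\theta,\theta'\in Q$, and let $i$ be the first index at which they differ. Define $\theta''$ to equal $\theta'$ on $J_i$ and $\theta$ elsewhere.

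The equations $X_a$ of agent $a$ involve $\theta_l$ only if $a\in\mathcal N_C[j_l]$. In that case, say that $a$ sees $l$. If $a$ sees an index of $J_i$, then by (S2) every index that it sees lies in $J_i$ or precedes $i$. On all these indices $\theta''=\theta'$. Otherwise, $\theta''=\theta$ on all indices that $a$ sees. Using also (S1), we obtain
$$X_a(\cdot,\theta'')\in\{X_a(\cdot,\theta),X_a(\cdot,\theta')\}\ \text{ for all }a,\qquad (\Sigma\theta''-\Sigma\theta)_{k_i}=\theta_i'-\theta_i.\tag{7}$$

A common rest state of $\theta$ and $\theta'$ in $\overline{\mathcal B}$ would therefore be a rest state of $\theta''$. Exactness would give $\Sigma\theta=\mathcal P(x)=\Sigma\theta''$, contradicting (7).

Consequently, the compact set of zeros of $X$ in $\overline{\mathcal B}\times Q$ is the graph of a continuous function $z\mapsto\theta$ on a compact subset of $Z$. Approximate this function by a polynomial map $\tau$ with error less than $r$. By Lemma 5, $\tau$ covers an open subset of $\mathbb R^q$. Thus $q\le\dim Z\le m+c$. □

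### E. Proof of Lemma 4

At the nondegenerate rest state, let
$$A=\partial X/\partial z,\qquad F=\partial X/\partial\theta,\qquad E=\partial\mathcal P/\partial z,$$
where $z$ ranges over all of $\mathbb R^{m+c}$. The ranges of $A$ and $F$ lie in $Z$, and $A|_Z$ is invertible. Hence $\mathbb R^{m+c}=Z\oplus\ker A$.

It follows that $R(\lambda)=E(\lambda I-A)^{-1}$ has at most a simple pole at $0$, and that $R(\lambda)F$ is analytic there. The implicit function theorem gives rest states $z(\theta)$ for small $\theta$. Exactness gives $\mathcal P(x(\theta))=\Sigma\theta$, and differentiation shows that $(RF)(0)=\Sigma$.

Let $U_l$ be spanned by the columns belonging to agent $l$ in the Laurent coefficients of $R$ of orders $-1,\dots,\bar c$. There are at most $(\bar c+1)(\bar c+2)$ such columns.

Fix $j$ and $k$. Consider a polynomial vector $\zeta(\lambda)$ of degree less than $c_j$, supported on the coordinates $\xi_j$. Consider also a polynomial vector $\theta(\lambda)$ of degree at most $c_j$, supported on the entries $jj$ and $jk$. Then
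$$y(\lambda)=(A-\lambda I)\zeta(\lambda)+F\theta(\lambda)$$
is supported on the agents of $\mathcal N_C[j]$.

Requiring the block of $y$ at $j$ to vanish imposes $(c_j+1)^2$ homogeneous linear equations on $c_j^2+2(c_j+1)$ coefficients. There is therefore a nonzero solution. It has $\theta\ne0$, since otherwise the leading coefficient of $\lambda\zeta$ could not cancel.

As $E\zeta=0$, we have $Ry=RF\theta$. Let $\theta^{(o)}\lambda^o$ be the lowest nonzero term of $\theta$, so that $o\le\bar c$. The coefficient of $\lambda^o$ in $RF\theta$ is $\Sigma\theta^{(o)}$, a nonzero combination of $e_j$ and $e_k$. The same coefficient in $Ry$ lies in $\sum_{l\in\mathcal N_C(j)}U_l$. □

### F. Proof of Theorem 1

Assign each missing link $\{j,k\}$ to a common neighbor of its ends. That neighbor integrates $\dot\xi=-\xi+u_{jk}+u_{kj}$. Agent $k$ uses $\xi-u_{kj}$ in place of $u_{jk}$, and agent $j$ does the symmetric thing. This takes $|M|$ variables.

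Alternatively, each agent keeps one variable for each communication neighbor $k$, and filters the sum of the terms $u_{jk}$ on the links assigned to it. This takes at most $2|E_C|$ variables. Both designs have $p=0$ and $\Lambda_\varepsilon=0$. Moreover,
$$\min\{|M|,2|E_C|\}\le\tfrac23|M|+\tfrac13\cdot2|E_C|=\tfrac23|E_I|.$$

Some agent has at least $2|M|/m$ missing links. By Lemma 2, $\nu_{\rm ap}\ge2|M|/m\ge2\nu_{\rm ex}/m$.

For sharpness, let $\mathcal G_C$ be $K_{n,n}$ with a leaf attached to every vertex. Give each leaf missing links to the $n$ neighbors of its parent in $K_{n,n}$. The graph $\mathcal G_C$ is triangle-free and every missing link closes a triangle, so Assumption 2 holds. Lemma 2 at the leaves forces $n$ variables at each parent. Thus $\nu_{\rm ap}\ge2n^2$, while $|E_I|=3n^2+2n$. □

### G. Proof of Theorem 2

The edges at $h$ and at the leaves form a spanning tree. Every other interference edge joins two neighbors of $h$, so this tree is maximal triangle-free in $\mathcal G_I$.

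Agent $t_k$ can read $\xi$, all $b_i$, and the $a_i$ with $i>k$. Agent $s_k$ can read $\xi$, all $a_i$, and the $b_i$ with $i<k$. So the design has the form (1). When $\xi$ equals the input of (4),
$$\hat a_k=a_k+\sum_{i<k}\varepsilon^{k-i}a_i,\qquad \hat b_k=b_k+\sum_{i>k}\varepsilon^{i-k}b_i.$$
This is a filter design with $p=n$. Lemmas 1 and 2 give $\nu_{\rm ap}=1$, and Theorem 1 gives $\nu_{\rm ex}\le n$.

For the lower bound, list first the $m-n$ pairs $(j,j)$ in which $j$ is not a target. Continue with
$$(\ell_n,t_n),(s_n,t_n),(\ell_{n-1},t_{n-1}),(s_{n-1},t_{n-1}),\dots,(\ell_1,t_1),(s_1,t_1).$$
Only the pairs $(\ell_k,t_k)$ have a second entry that recurs later. For each of these, take $J_i=\{i\}$. The later first entries are $\ell_l$ with $l<k$ and $s_l$ with $l\le k$. Their closed neighborhoods avoid $\mathcal N_C[\ell_k]=\{\ell_k,t_k\}$, so (S2) holds. The list has length $m+n$, and Lemma 3 gives $\nu_{\rm ex}\ge n$. □

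### H. Proof of Theorem 3

The graph $\mathcal G_C$ is connected and bipartite. Each missing link $s_\alpha t_\beta$ closes a triangle through $h_{\alpha1\beta}$. Hence Assumption 2 holds, and Theorem 1 gives the upper bound on $\nu_{\rm ex}$.

Write $a_{\alpha\beta}=u_{s_\alpha t_\beta}$. Hub $h_w$ integrates
$$\dot\xi_w=-\xi_w+\sum_{w=\alpha\omega\beta}(2\omega-1)\,\varepsilon^{|\alpha|}a_{\alpha\beta},\tag{8}$$
where the sum runs over the $d$ ways to single out a letter $\omega$ of $w$. Target $t_\beta$, with $l=d-1-|\beta|$, uses
$$\varepsilon^{-l}\sum_{|\alpha|=l}\xi_{\alpha1\beta}.\tag{9}$$

Substitute the inputs of (8) into (9). Terms that single out one of the first $l$ letters cancel in pairs, by flipping that letter. Terms that single out letter $l+1$ give the required sum $\sum_{|\alpha|=l}a_{\alpha\beta}$. The remaining terms have coefficients $O(\varepsilon)$.

Reversing all words exchanges the roles of sources and targets. A second variable at each hub therefore serves the opposite direction. This is a filter design with $2^{d+1}$ variables and $p=d-1$.

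For the lower bound, list first the pairs $(j,j)$ in which $j$ is not a target. Their second entries do not recur. Then list all missing links $(s_\alpha,t_\beta)$ in order of nondecreasing $|\alpha|$.

For such a pair at position $i$, let $J_i$ consist of the positions from $i$ onward whose source word begins with $\alpha$. Any other pair in $J_i$ has either the same source and a different target, or a longer source word and a shorter target word. This gives (S1). The later source words outside $J_i$ have length at least $|\alpha|$ and do not begin with $\alpha$. They share no hub with the sources in $J_i$, which gives (S2).

There are $2^d-1$ targets, so Lemma 3 yields
$$\nu_{\rm ex}\ge|M|-2^d+1\ge(1-2/d)|M|.\qquad\square$$

### I. Proof of Corollary 1

Use the preceding list, whose length satisfies $q\ge d2^{d-1}$. Take a grid of spacing $3v$ in $Q$ with at least $(2r/3v)^q$ points. By Lemma 5, each grid point $\theta$ has an undisturbed rest state $z_\theta\in\mathcal B$.

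Suppose that $\|z_\theta-z_{\theta'}\|_\infty\le\sigma/L$ for two distinct grid points. Identity (7) did not use exactness, and it gives $\|X(z_\theta,\theta'')\|_\infty\le\sigma$. So $z_\theta$ is a rest state for $\theta''$ under an admissible disturbance. Both $\Sigma\theta$ and $\Sigma\theta''$ are then within $v$ of the same vector. By (7), $|\theta_i-\theta'_i|\le2v$, which contradicts the grid spacing.

The ball is covered by at most $(1+2\rho L/\sigma)^{m+c}$ cubes of side $\sigma/L$, and each contains at most one $z_\theta$. Hence
$$(1+2\rho L/\sigma)^{m+c}\ge(2r/3v)^q.$$
Since $m+c\le5\mu2^d$, the lower bound follows when $2r>3v$. Otherwise it is trivial.

For the converse, divide $\{0,\dots,d-1\}$ into at most $\mu$ intervals of length at most $\lceil d/\mu\rceil$. For each interval, use a separate copy of (8)–(9) containing only those values of $|\alpha|$, with exponents counted from the start of the interval. Do the same in the opposite direction. Then $p=\lceil d/\mu\rceil-1$ and $L=O(1)$. By Lemma 1(b), the accuracy is $O(\varepsilon)$ for $\sigma=\delta\varepsilon\ge\varepsilon^{4d/\mu}$. □

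### J. Proof of Theorem 4

Fix a large integer $\bar c$ and put
$$\kappa=(\bar c+1)(\bar c+2),\qquad n=20\kappa,\qquad K=3n\kappa,\qquad H=\lceil17K^2\kappa\ln K\rceil.$$

*Step 1: choice of sequences.* Let $Y=(Y_1,\dots,Y_K)$ be subspaces of $\mathbb R^K$ of dimension at most $\kappa$. For a sequence $\pi$ of $n$ distinct indices in $\{1,\dots,K\}$, put
$$W_{\pi,i}=\sum_{l\le i}\big(Y_{\pi_l}+\mathbb Re_{\pi_l}\big).$$
Call position $i$ of $\pi$ *fresh* if $e_{\pi_i}\notin W_{\pi,i-1}$. We claim that some list of $H$ sequences has more than $5H\kappa$ fresh positions in total, for every $Y$.

Draw the sequences independently and uniformly, and first fix $Y$. The space $W_{\pi,i-1}$ contains at most $n\kappa$ unit vectors with unused indices. Given the past, position $i$ therefore fails to be fresh with probability at most $n\kappa/(K-n)\le1/2$. The number of fresh positions thus dominates a binomial variable with parameters $Hn$ and $1/2$. By Hoeffding's inequality, it is at most $Hn/4=5H\kappa$ with probability at most $e^{-Hn/8}$.

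Now describe $Y$ by spanning vectors, using $K^2\kappa$ real parameters. Freshness in all possible sequences is determined by the ranks of at most $K^n(K+1)$ matrices with $K$ rows. These are the spanning matrices of the possible spaces $W_{\pi,i-1}$, with or without one appended unit vector. Each rank is determined by the vanishing of $K$ polynomials of degree at most $2K$, namely the sums of squared minors of each size.

By the zero-pattern bound, the families $Y$ fall into at most
$$(4K^{n+3}+1)^{K^2\kappa}\le K^{2nK^2\kappa}<e^{Hn/8}$$
classes with identical fresh positions. A union bound proves the claim.

*Step 2: the network.* Take targets $t_1,\dots,t_K$. For each sequence $\pi$ in the list, take sources $s_{\pi,1},\dots,s_{\pi,n}$ and two hubs. In $\mathcal G_C$, join both hubs to these sources and to all targets, and join $s_{\pi,i}$ to $t_{\pi_l}$ for $l<i$. The missing links are the pairs $s_{\pi,i}t_{\pi_i}$.

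The edges at hubs form a connected bipartite spanning graph, and every other interference edge closes a triangle with them. So Assumption 2 holds.

For each $\pi$, let one hub filter the first sum in (4) and the other hub filter the second. Decode as in (5), omitting the sum that is no longer present. This is a filter design, which proves (a).

*Step 3: the lower bound.* Suppose that a regular exact strategy has $c_l\le\bar c$ for all $l$. Apply Lemma 4 to each source and its missing link. Call the source *bad* if the resulting combination has a nonzero coefficient at the source's own coordinate.

The combinations from bad sources are linearly independent, and they lie in the sum of the spaces $U_l$ over hubs and targets. Hence at most $(2H+K)\kappa\le3H\kappa$ sources are bad.

Project onto the $K$ target coordinates. Let $Y_k$ be the image of $U_{t_k}$. Let $G_\pi$ be the image of the sum of the two hub spaces of $\pi$, so that $\dim G_\pi\le2\kappa$. If $s_{\pi,i}$ is not bad, then
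$$e_{\pi_i}=g+w\qquad\text{for some }g\in G_\pi,\ w\in W_{\pi,i-1}.$$
If the position is also fresh, then $g\in W_{\pi,i}\setminus W_{\pi,i-1}$. Thus $\dim(G_\pi\cap W_{\pi,i})$ increases at this position, which can happen at most $2\kappa$ times for each $\pi$.

There are therefore at most $3H\kappa+2H\kappa=5H\kappa$ fresh positions, contradicting Step 1. So some agent has more than $\bar c$ variables. Finally, $m=K+H(n+2)=O(\bar c^{12}\log\bar c)$, which is less than $\bar c^{13}$ for large $\bar c$. This proves (b). □
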